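# Hidden Convexity in the Joint Selection of ADMM Penalty and Relaxation Parameters for Linear Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of the over-relaxed Alternating Direction Method of Multipliers (ADMM) depends on a penalty parameter $\theta$ and a relaxation parameter $\alpha$. For linear quadratic problems (LQPs) whose iteration matrix has real eigenvalues, Song et al. (2024) found the best $\alpha$ for a given $\theta$, and left $\theta$ to a local search without a guarantee. We solve the problem in both parameters. In the variables $(\theta^2,(\alpha-1)\theta)$, the parameters that achieve a given contraction factor form a convex set, and every local minimum is global. For the spectral radius this holds under the same real-eigenvalue hypothesis, which cannot be dropped. For the one-step convergence factor it holds for every LQP. Both optimal parameters follow in closed form from the solution of one convex program in three variables. As applications, we answer the Douglas–Rachford case of a unimodality question of Ryu et al. (2020) and give explicit optimal parameters for MRI reconstruction.

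## 1 Introduction

ADMM is a standard method for minimizing a sum of two convex terms that are easy to handle separately (Boyd et al. 2011). In imaging, these are usually a data term and a regularizer. The number of iterations depends strongly on the penalty parameter $\theta$. Over-relaxation (Eckstein and Bertsekas 1992) can reduce it, at the price of a second parameter $\alpha$.

Song et al. (2024) study this tuning problem for LQPs. They write the iteration matrix as $I+\alpha Q(\theta)$ and seek to minimize its spectral radius over $(\theta,\alpha)$. Their main result, Theorem 2 of that paper, performs the minimization in $\alpha$:

$$\alpha^*(\theta)=-\frac{2}{\lambda_{\min}(Q(\theta))+\lambda_{\max}(Q(\theta))}.\tag{1}$$

Two issues remain. First, $\theta$ is found by gradient descent on a nonconvex function, with no proof that a local minimum is global. Second, (1) presupposes real eigenvalues. As a footnote of that paper acknowledges, this can fail.

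This paper addresses both issues. Our contributions are as follows.

- We prove that the joint tuning problem has no non-global local minima (Theorem 2). This covers the spectral radius under the hypothesis of Song et al. With no hypothesis, it covers the one-step convergence factor in any fixed inner-product norm and in the Douglas–Rachford norm.
- For the spectral radius under that hypothesis, and for fixed norms, we reduce the joint problem exactly to one convex program (Theorem 3). Formula (1) is the special case in which $\theta$ is frozen.
- For the spectral radius with complex eigenvalues, we give a local test of global optimality for plain ADMM (Proposition 1). We also show that Theorem 2 itself does not extend to this case (Proposition 2).
- We extend the result to worst-case rates over classes of nonquadratic problems (Theorem 4). We also derive the optimal over-relaxed parameters for MRI reconstruction, which Song et al. computed numerically (Theorem 5).

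## 2 Related Works

Ghadimi et al. (2015) derived optimal parameters for $\ell_2$-regularized quadratic minimization and for certain quadratic programs. Nishihara et al. (2015), França and Bento (2016), and Giselsson and Boyd (2017) optimized worst-case rates when one term is smooth and strongly convex. Briceño-Arias and Roldán (2026) exploit the smoothness and strong convexity of both terms. Erseghe (2019) located the possibly complex eigenvalues of the iteration matrix from bounds on each term. These works treat special structures or optimize bounds over a class. For an individual problem, Bemporad (2019) tunes both parameters by black-box global optimization.

For fixed $\theta$, choosing $\alpha$ is the classical problem of tuning Richardson's iteration. Opfer and Schober (1984) treat it for complex spectra, and its operator-norm version is governed by the operator angle of Gustafson (1968). Our equivalence (8) is a form of the known fact that an operator and its inverse have the same angle.

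Closest to Theorem 4 is the work of Ryu et al. (2020), who compute tight contraction factors of splitting methods over operator classes by semidefinite programming. After optimizing the relaxation, they observe numerically that the factor is unimodal in the step size. Their Section 5 leaves open whether this is always so. We know of no earlier proof for Douglas–Rachford splitting, either for their general classes or for individual noncommuting problems.

## 3 Methodology

We first fix notation and write ADMM as a fixed-point iteration. We then study the penalty parameter alone, and finally both parameters together.

### 3.1 Notations and Fixed-Point Iterations

Matrices may be real or complex. A scalar added to a matrix stands for that multiple of $I$. We write $\rho$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm and its operator norm. For $P\succ0$, we write $\|\cdot\|_P$ for the norm $(v^*Pv)^{1/2}$ and its operator norm.

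Suppose the errors of an iteration satisfy $e^{k+1}=Te^k$. Song et al. define the convergence factor as $\sup_k\|e^{k+1}\|/\|e^k\|$, whose worst case over starting points is $\|T\|$, and they optimize $\rho(T)$. The two agree for normal $T$ but not in general, so we treat both.

We use the following theorem of Gårding (1959), applied to the determinant; see also Lax (1958).

> If all matrices in a real linear space containing $I$ have only real eigenvalues, then $\lambda_{\max}$ is convex and positively homogeneous on that space.

### 3.2 ADMM for LQPs

The problem is

$$\min_u\ \frac{\mu}{2}\|Au-f\|^2+\frac12\|Lu\|^2,\qquad \mu>0.$$

Put $M=\mu A^*A$, $N=L^*L$ and $H=M+N$. We assume $H\succ0$. Otherwise one works on the orthogonal complement of $\ker H=\ker M\cap\ker N$, which is invariant under $M$ and $N$. For $\theta,\alpha>0$, over-relaxed ADMM is

$$\begin{aligned}
w^{k+1}&=\theta(\theta+N)^{-1}(u^k+b^k),\\
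\hat w^{k+1}&=\alpha w^{k+1}+(1-\alpha)u^k,\\
u^{k+1}&=(\theta+M)^{-1}(\theta\hat w^{k+1}-\theta b^k+\mu A^*f),\\
b^{k+1}&=b^k+u^{k+1}-\hat w^{k+1}.
\end{aligned}\tag{2}$$

Plain ADMM is the case $\alpha=1$. Define

$$Q(\theta)=-\theta(\theta+M)^{-1}(\theta+N)^{-1}H,\qquad T=I+\alpha Q(\theta).$$

Expanding $(\theta+N)(\theta+M)$ gives

$$W(\theta):=-Q(\theta)^{-1}=I+\theta X+\theta^{-1}Y,\qquad X=H^{-1},\quad Y=H^{-1}NM.\tag{3}$$

We consider three measures of speed, each a function of $(\theta,\alpha)$:

$$\zeta_S=\rho(T),\qquad \zeta_P=\|T\|_P,\qquad \zeta_D=\|(\theta+M)T(\theta+M)^{-1}\|.$$

Here $P\succ0$ is arbitrary but does not depend on the parameters. The choice $P=I$ gives the convergence factor of Section 3.1. For $P=H$, the number $\zeta_P^2$ is the worst one-step ratio of objective gaps. The measure $\zeta_D$ is the contraction factor of the Douglas–Rachford variable $u^k-b^k$.

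The hypothesis behind (1) is:

**(R)** For every $\theta>0$, the eigenvalues of $Q(\theta)$ are real.

**Theorem 1.** *Let $e^k$ be the difference between $u^k$ and the solution of the LQP.*

*(a) For $k\ge1$ we have $e^{k+1}=Te^k$, and the error in $u^k-b^k$ is $\theta^{-1}(\theta+M)e^k$.*

*(b) If $0<\alpha<2$, then $\zeta_S\le\zeta_D<1$. Every real eigenvalue of $W(\theta)$ is at least $1$.*

*(c) Under (R), $\rho$ is a seminorm on the real span of $I,X,Y$.*

*(d) Condition (R) holds if $MN=NM$. It also holds if the intervals $[\lambda_{\min}(M),\lambda_{\max}(M)]$ and $[\lambda_{\min}(N),\lambda_{\max}(N)]$ are disjoint.*

*Proof.* See Appendix 1. The recursion in (a) is that of Song et al., and (b) is the standard averagedness argument. ∎

For plain ADMM, Song et al. minimize the largest eigenvalue of $I+Q(\theta)$ by gradient descent. The next result certifies the outcome from local information, without (R).

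**Proposition 1.** *For any LQP, let $\Lambda(\theta)$ be the maximum of $1/2$ and the real eigenvalues of $I+Q(\theta)$. If $\theta_1<\theta<\theta_2$, then*

$$\Lambda(\theta)\le\max\{\Lambda(\theta_1),\Lambda(\theta_2)\},$$

*with strict inequality when the right side exceeds $1/2$.*

*Consequently, let $\theta_0$ be a local minimizer of $\rho(I+Q(\theta))$ with value above $1/2$. If the spectral radius is itself an eigenvalue for all $\theta$ near $\theta_0$, then $\theta_0$ is the unique global minimizer.*

*Proof.* See Appendix 2. ∎

### 3.3 Over-Relaxed ADMM

We now turn to the joint problem $\min_{\theta,\alpha>0}\zeta(\theta,\alpha)$. Its structure appears in the coordinates

$$p=(s,t)=\big(\theta^2,\ (\alpha-1)\theta\big).\tag{4}$$

**Theorem 2.** *Let $\zeta$ be $\zeta_P$ or $\zeta_D$ for an arbitrary LQP, or $\zeta_S$ for an LQP satisfying (R).*

*(a) For every $r<1$, the set $\{p:\zeta(p)\le r\}$ is convex.*

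*(b) Every local minimizer of $\zeta$ is a global minimizer. So is every point at which the gradient of $\zeta$ exists and vanishes.*

*(c) Let $\mathcal I\subset(0,\infty)$ be an interval containing $1$, and let $F(\theta)=\inf_{\alpha\in\mathcal I}\zeta(\theta,\alpha)$. For $r<1$, the set $\{\theta:F(\theta)\le r\}$ is an interval. Statement (b) holds for $F$ at every point where $F<1$. For $\zeta_S$ and $\zeta_D$, this is every point.*

*(d) For $\zeta_P$ and $\zeta_S$, if $\inf\zeta>0$, then there is at most one optimal pair $(\theta,\alpha)$.*

Part (c) with $\mathcal I=\{1\}$ and $\mathcal I=(0,\infty)$ covers the two objectives to which Song et al. apply gradient descent.

*Proof.* Take two points $p_0,p_1$ and put $p_\tau=(1-\tau)p_0+\tau p_1$ for $0\le\tau\le1$. The parameters corresponding to $p_\tau$ satisfy

$$\theta_\tau\ge(1-\tau)\theta_0+\tau\theta_1,\qquad
\alpha_\tau-1=\frac{(1-\tau)\theta_0}{\theta_\tau}(\alpha_0-1)+\frac{\tau\theta_1}{\theta_\tau}(\alpha_1-1).\tag{5}$$

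Thus $\alpha_\tau$ is a convex combination of $\alpha_0$, $\alpha_1$ and $1$. Hence each set $\{p:\alpha\in\mathcal I\}$ is convex, including the whole parameter domain.

For fixed $\theta$, the function $\zeta^2$ is an attained maximum of quadratics in $\alpha$. These are $|1+\alpha\lambda|^2$ for eigenvalues $\lambda$ of $Q$, or the squared norms of $v+\alpha Qv$ for unit vectors $v$ in the relevant norm. Their leading coefficients are positive because $Q$ is invertible. So $\zeta^2$ is strictly convex in $\alpha$, equals $1$ at $\alpha=0$, and tends to infinity with $\alpha$.

We prove (a) together with the following descent property:

$$\zeta(p_1)<\zeta(p_0)<1\ \Longrightarrow\ \zeta(p_\tau)\le\zeta(p_0)-c\tau\ \text{ for some }c>0\text{ and all }\tau\in[0,1].\tag{6}$$

*Step 1: the measures $\zeta_P$ and $\zeta_S$.* Let $\nu$ be $\|\cdot\|_P$ or $\rho$, respectively. In both cases $\nu$ is a seminorm on the real span of $I,X,Y$, with $\nu(I)=1$; for $\rho$ this is Theorem 1(c). For $0\le r<1$, expanding the squares gives

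$$\|((1-r^2)W-\alpha)v\|_P^2-r^2\alpha^2\|v\|_P^2=(1-r^2)\big(\|(W-\alpha)v\|_P^2-r^2\|Wv\|_P^2\big).\tag{7}$$

Since $T=(W-\alpha)W^{-1}$, it follows that

$$\zeta(\theta,\alpha)\le r\iff\nu\Big(I-\frac{1-r^2}{\alpha}W(\theta)\Big)\le r.\tag{8}$$

For $\nu=\rho$, apply the scalar case of (7) to each eigenvalue of $W$. By compactness of the unit sphere, (8) also holds with both inequalities strict.

Multiply the right-hand inequality of (8) by $\alpha\theta=t+\sqrt s$, and use $\theta W=\sqrt s+sX+Y$. This shows that $\zeta(p)-r$ has the same sign as

$$\varphi_r(p)=\nu\big((1-r^2)(sX+Y)-(t+r^2\sqrt s)I\big)-r(t+\sqrt s).$$

Introduce a third variable $\sigma$ and set

$$\Phi(s,t,\sigma)=\nu\big((1-r^2)(sX+Y)-(t+r^2\sigma)I\big)-rt-r^2\sigma.$$

This function is jointly convex. It is nonincreasing in $\sigma$, by the triangle inequality and $\nu(I)=1$. Since $\sqrt s$ is concave, $\Phi(s,t,\sqrt s)$ is convex. Therefore

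$$\varphi_r(p)=\Phi(s,t,\sqrt s)-r(1-r)\sqrt s\tag{9}$$

is convex, which proves (a).

For (6), take $r=\zeta(p_0)$. Then $\varphi_r(p_0)=0$ and $\varphi_r(p_1)=-\delta<0$, so $\varphi_r(p_\tau)\le-\delta\tau$. Uniformly on the segment, $\varphi$ is Lipschitz in its subscript with some constant $K>0$. With $c=\min\{\delta/K,r\}$ we get $\varphi_{r-c\tau}(p_\tau)\le0$, which is (6).

*Step 2: the measure $\zeta_D$.* Here the norm moves with $\theta$, so a different argument is needed. We have

$$\tilde T:=(\theta+M)T(\theta+M)^{-1}=(\theta+N)^{-1}(s+NM-tH)(\theta+M)^{-1}.\tag{10}$$

The bound $\|\tilde T\|\le r$ holds if and only if $2\operatorname{Re}\tilde y^*\tilde T\tilde x\le r(\|\tilde x\|^2+\|\tilde y\|^2)$ for all $\tilde x,\tilde y$. Substitute $\tilde x=(\theta+M)x$ and $\tilde y=(\theta+N^*)y$. The condition becomes $E_p\le rD_s$ for all $x,y$, where

$$\begin{aligned}
E_p&=2\operatorname{Re}\,y^*(s+NM-tH)x,\\
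D_s&=s(\|x\|^2+\|y\|^2)+2\sqrt s\,\operatorname{Re}(x^*Mx+y^*Ny)+\|Mx\|^2+\|N^*y\|^2.
\end{aligned}$$

The function $E_p$ is affine in $p$, and $D_s$ is a nonnegative combination of $s$, $\sqrt s$ and $1$. So $D_s$ is concave and nondecreasing, and $D_s/s$ is nonincreasing. In particular, $D_{s_1}\ge\chi D_{s_\tau}$ with $\chi=\min\{1,s_1/s_0\}$.

Suppose $\zeta_D(p_i)\le r_i$ for $i=0,1$, with $r_1\le r_0$. Then

$$E_{p_\tau}\le(1-\tau)r_0D_{s_0}+\tau r_1D_{s_1}\le r_0D_{s_\tau}-\tau(r_0-r_1)D_{s_1}.$$

Hence

$$\zeta_D(p_\tau)\le r_0-\tau\chi\,(r_0-r_1).\tag{11}$$

This gives (a) and (6). The proof of (11) used only $\operatorname{Re}x^*Mx\ge0$ and $\operatorname{Re}y^*Ny\ge0$. It therefore applies to the operator (10) for any bounded monotone linear operators $M,N$ on a Hilbert space.

*Step 3: conclusions.* If $\zeta(p_0)\ge1$, strict convexity in $\alpha$ shows that $\zeta$ has a negative one-sided derivative in the direction of decreasing $\alpha$. If $\zeta(p_0)<1$ and $p_0$ is not a global minimizer, then (6) applies. In either case $p_0$ is neither a local minimizer nor a zero of the gradient. Since (4) is a diffeomorphism, this proves (b).

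For (c), we may replace $\mathcal I$ by its closure in $(0,\infty)$. The infimum defining $F(\theta)$ is then attained whenever $F(\theta)<1$. Thus $\{s:F(\sqrt s)\le r\}$ is the projection of a convex set, and so is an interval. If $F(\theta_1)<F(\theta_0)<1$, then (5) and (6) give $F(\theta_\tau)\le F(\theta_0)-c\tau$, and we conclude as before. The last sentence of (c) follows from Theorem 1(b).

For (d), suppose there are two minimizers. Their value $r$ lies in $(0,1)$. They have different values of $s$, by strict convexity in $\alpha$. The last term of (9) is strictly convex in $s$, so $\varphi_r<0$ at their midpoint. This contradicts optimality. ∎

The condition $1\in\mathcal I$ cannot be omitted. For distinct positive scalars $M,N$ and $\mathcal I=\{2\}$, the function $F$ vanishes exactly at $\theta=M$ and $\theta=N$.

For $\zeta_P$ and $\zeta_S$, the search over $\theta$ can be avoided altogether.

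**Theorem 3.** *Let $(\zeta,\nu)=(\zeta_P,\|\cdot\|_P)$ for an arbitrary LQP, or $(\zeta,\nu)=(\zeta_S,\rho)$ under (R). Then $r^*=\inf_{\theta,\alpha>0}\zeta$ equals the value of the convex program*

$$\inf\ \nu\big((1-\gamma_0)I-\gamma_1X-\gamma_2Y\big)\quad\text{subject to}\quad\gamma_1,\gamma_2\ge0,\quad0\le\gamma_0\le\sqrt{\gamma_1\gamma_2}.\tag{12}$$

*Suppose $0<r^*<1$. An optimal pair exists if and only if (12) has a solution with $\gamma_1\gamma_2>0$. In that case the unique optimal pair is*

$$\theta^*=\sqrt{\gamma_1/\gamma_2},\qquad\alpha^*=\frac{1-(r^*)^2}{\gamma_0}.\tag{13}$$

*Proof.* Both infima are at most $1$, as one sees by letting $\alpha\to0$ and by taking $\gamma_0=\gamma_1=\gamma_2=0$.

Suppose $\zeta(\theta,\alpha)=r<1$. Put $\gamma_0=(1-r^2)/\alpha$, $\gamma_1=\gamma_0\theta$ and $\gamma_2=\gamma_0/\theta$. By (3) and (8), this point is feasible, has $\gamma_1\gamma_2>0$, and has value at most $r$.

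Conversely, take a feasible point with $\gamma_1\gamma_2>0$ and value $r<1$. Put

$$\theta=\sqrt{\gamma_1/\gamma_2},\qquad\kappa=\frac1{1-\gamma_0+\sqrt{\gamma_1\gamma_2}}\in(0,1],\qquad\gamma=\kappa\sqrt{\gamma_1\gamma_2}.$$

Then $1-\gamma=\kappa(1-\gamma_0)$, so

$$I-\gamma W(\theta)=\kappa\big((1-\gamma_0)I-\gamma_1X-\gamma_2Y\big).$$

By (8), the choice $\alpha=(1-\kappa^2r^2)/\gamma$ gives $\zeta(\theta,\alpha)\le\kappa r\le r$. Points with $\gamma_1\gamma_2>0$ are dense in the feasible set, so the two infima agree.

The two constructions also prove the statement on existence. If $r=r^*>0$, then necessarily $\kappa=1$ and $\gamma=\gamma_0$, which gives (13). Uniqueness is Theorem 2(d). ∎

The second construction also turns an approximate solution of (12) into parameters that are at least as good. For $\zeta_P$, program (12) is a semidefinite program. With $B=(1-\gamma_0)I-\gamma_1X-\gamma_2Y$, one minimizes $r$ subject to

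$$\begin{pmatrix}rP&PB\\B^*P&rP\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\gamma_1&\gamma_0\\\gamma_0&\gamma_2\end{pmatrix}\succeq0,\qquad\gamma_0\ge0.$$

To recover (1), freeze $\theta$ and let $\omega_{\min},\omega_{\max}$ be the extreme eigenvalues of $W(\theta)$. The function $\rho(I-\gamma_0W)$ is least at $\gamma_0=2/(\omega_{\min}+\omega_{\max})$, and (8) yields

$$\min_\alpha\zeta_S=\frac{\omega_{\max}-\omega_{\min}}{\omega_{\max}+\omega_{\min}},\qquad\alpha^*(\theta)=\frac{2\,\omega_{\min}\,\omega_{\max}}{\omega_{\min}+\omega_{\max}}.\tag{14}$$

This is (1), because $Q=-W^{-1}$.

Finally, hypothesis (R) cannot be removed from the statements about $\zeta_S$.

**Proposition 2.** *For every $C>2$, there is a real LQP in three variables for which $\min\zeta_S=0$, while $\zeta_S$ has a local minimum with value in $\big[\frac{C-2}{C+2},\frac{C}{C+2}\big]$.*

*Proof.* See Appendix 2. ∎

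## 4 Applications

We first extend the analysis beyond quadratic problems, and then return to the imaging problems of Song et al. The results of this section are analytical.

### 4.1 Generalization to Nonquadratic Problems

Fix a nonzero real Hilbert space. A *standard class* is a nonempty class of one of two kinds:

1. The maximal monotone operators that satisfy a given subset of three conditions: $m$-strong monotonicity, $\beta$-cocoercivity and $\ell$-Lipschitz continuity. These are the classes of Ryu et al. (2020).
2. The subdifferentials of closed proper functions that are $m$-strongly convex and $\ell$-smooth, where $0\le m<\ell\le\infty$.

Write $J_{\mathsf A}=(I+\mathsf A/\theta)^{-1}$. The relaxed Douglas–Rachford operator with step size $1/\theta$ is

$$\mathsf T=I-\alpha J_{\mathsf B}+\alpha J_{\mathsf A}(2J_{\mathsf B}-I).$$

**Theorem 4.** *Let $\zeta(\theta,\alpha)$ be the supremum of the Lipschitz constant of $\mathsf T$ as $\mathsf A$ and $\mathsf B$ range over two standard classes. Then every sublevel set of $\zeta$ is convex in the coordinates (4).*

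*Let $F(\theta)=\inf_{\alpha\in\mathcal I}\zeta(\theta,\alpha)$, where $\mathcal I\subset(0,\infty)$ is an interval containing $1$. If $F(\theta_1)\le F(\theta_0)$ and $0\le\tau\le1$, then*

$$F\Big(\sqrt{(1-\tau)\theta_0^2+\tau\theta_1^2}\Big)\le F(\theta_0)-\tau\min\Big\{1,\frac{\theta_1^2}{\theta_0^2}\Big\}\big(F(\theta_0)-F(\theta_1)\big).\tag{15}$$

*In particular, $F$ is unimodal: its sublevel sets are intervals, and each of its local minimizers is global.*

*Proof.* See Appendix 3. ∎

This answers the question of Ryu et al. for Douglas–Rachford splitting. Their question also covers three-operator Davis–Yin splitting, which we do not treat.

### 4.2 Image Registration and Deblurring

In diffeomorphic registration, $M$ acts pixelwise and $N$ is a differential operator. They generally do not commute, and (R) is not guaranteed. Theorem 2 still applies to $\zeta_P$ and $\zeta_D$, and Theorem 3 to $\zeta_P$.

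In deblurring with a periodic blur and any periodic convolutional regularizer, $M$ and $N$ are diagonal in the Fourier basis, with entries $m_j$ and $n_j$. Then (R) holds, and the objective of (12) for $\zeta_S$ is

$$\max_j\Big|1-\gamma_0-\frac{\gamma_1+\gamma_2m_jn_j}{m_j+n_j}\Big|.$$

The program thus consists of linear constraints and one three-dimensional cone constraint.

### 4.3 MRI Reconstruction

Here $A=\mathcal D\mathcal F$, where $\mathcal F$ is the unitary Fourier transform and $\mathcal D$ selects the sampled frequencies. The regularizer $L$ is the periodic gradient. Let $g_j\ge0$ be the eigenvalue of $N$ at frequency $j$. It vanishes at the zero frequency, which must be sampled since $H\succ0$.

Let $c$ be the largest sampled $g_j$, and assume $c>0$. Let $d$ and $h$ be the smallest and largest elements of $\{\mu\}\cup\{g_j:j\text{ unsampled}\}$.

**Theorem 5.** *Define*

$$\theta_1=\sqrt{\frac{\mu cd}{\mu+c-d}},\qquad
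\theta_2=\begin{cases}\dfrac{\mu c+\sqrt{\mu c(h-\mu)(h-c)}}{h-\mu-c},&h>\mu+c,\\[2mm]\infty,&\text{otherwise.}\end{cases}$$

*Then $\zeta_S$ is globally minimized by*

$$\theta^*=\min\{\theta_1,\theta_2\},\qquad\alpha^*=\frac{2\,\overline\omega\,\underline\omega}{\overline\omega+\underline\omega},$$

*where*

$$\overline\omega=\frac{(\theta^*+\mu)(\theta^*+c)}{\theta^*(\mu+c)},\qquad\underline\omega=1+\frac{\theta^*}{h}.$$

*The optimal value is $(\overline\omega-\underline\omega)/(\overline\omega+\underline\omega)$.*

*Proof.* See Appendix 4. ∎

## 5 Conclusion

The change of variables $(\theta,\alpha)\mapsto(\theta^2,(\alpha-1)\theta)$ reveals a convex structure in ADMM tuning. It shows that local optimality implies global optimality for one-step convergence factors on every LQP, and for the spectral radius when the eigenvalues are real. For the latter and for fixed norms, one convex program determines both parameters. The same structure explains the unimodality of worst-case Douglas–Rachford rates. The three-operator case remains open.

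## Appendix 1

We prove Theorem 1.

(a) The last two lines of (2) give $\theta b^k=\mu A^*f-Mu^k$ for $k\ge1$. Hence $\theta(u^k-b^k)=(\theta+M)u^k-\mu A^*f$, which is the second claim. Substituting the formula for $b^k$ into (2) gives

$$w^{k+1}-u^k=-(\theta+N)^{-1}He^k,\qquad(\theta+M)(u^{k+1}-u^k)=\alpha\theta(w^{k+1}-u^k).$$

So $e^{k+1}=Te^k$.

(b) Let $R=(\theta+N)^{-1}(\theta-N)(\theta-M)(\theta+M)^{-1}$. It is a product of two Hermitian matrices of norm at most $1$, so $\|R\|\le1$. Moreover,

$$I-R=2\theta(\theta+N)^{-1}H(\theta+M)^{-1}$$

is invertible, and the matrix in (10) is $\tilde T=(1-\frac\alpha2)I+\frac\alpha2R$. For $v\ne0$ and $0<\alpha<2$,

$$\|\tilde Tv\|^2=(1-\tfrac\alpha2)\|v\|^2+\tfrac\alpha2\|Rv\|^2-\tfrac\alpha2(1-\tfrac\alpha2)\|(I-R)v\|^2<\|v\|^2.$$

Thus $\zeta_S\le\zeta_D<1$. Finally, $W$ is similar to $2(I-R)^{-1}$, so its real eigenvalues are at least $1$.

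(c) Let $\sigma\in\mathbb R$, and suppose $(Y+\sigma X)x=zx$ with $x\ne0$. This means $(NM+\sigma-zH)x=0$. With $y=Mx-zx$, it reads $Ny=zMx-\sigma x$. Therefore

$$y^*Ny=z\|Mx\|^2+\sigma\bar z\|x\|^2-(\sigma+|z|^2)\,x^*Mx.$$

Taking imaginary parts gives

$$(\operatorname{Im}z)\big(\|Mx\|^2-\sigma\|x\|^2\big)=0.\tag{16}$$

For $\sigma<0$, this forces $z$ to be real. For $\sigma=\theta^2>0$, we have $Y+\sigma X=\theta(W(\theta)-I)$, so $z$ is real by (R). By scaling, continuity and adding multiples of $I$, every real combination of $I,X,Y$ has real eigenvalues. Gårding's theorem now shows that $\rho(Z)=\max\{\lambda_{\max}(Z),\lambda_{\max}(-Z)\}$ is a seminorm on this space.

(d) If $M$ and $N$ commute, then $Q$ is Hermitian. For the second claim, suppose $Q(\theta)$ has a nonreal eigenvalue. Then (16) with $\sigma=\theta^2$ gives $\theta\in[\lambda_{\min}(M),\lambda_{\max}(M)]$. Taking the adjoint of the singular matrix $NM+\sigma-zH$ exchanges the roles of $M$ and $N$. So $\theta\in[\lambda_{\min}(N),\lambda_{\max}(N)]$ as well, and the intervals meet. ∎

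## Appendix 2

**Proof of Proposition 1.** By Theorem 1(b), the real eigenvalues of $I+Q$ lie in $[0,1)$. Write a number in $[1/2,1)$ as $\cosh\eta/(1+\cosh\eta)$ with $\eta\ge0$. By (3), it is an eigenvalue of $I+Q(\theta)$ exactly when

$$\det\big(NM+\theta^2-\theta(\cosh\eta)H\big)=0.$$

The left side is the determinant of the Hermitian matrix

$$G(\theta,\eta)=\begin{pmatrix}M&0\\0&N\end{pmatrix}-\theta\begin{pmatrix}(\cosh\eta)I&-(\sinh\eta)I\\-(\sinh\eta)I&(\cosh\eta)I\end{pmatrix}.$$

Let $\xi_1\le\dots\le\xi_{2n}$ be the eigenvalues of $G$, where $n$ is the size of $M$. They are strictly decreasing in $\theta$, because the matrix multiplying $\theta$ is positive definite. On vectors $(v,\pm v)$, the quadratic form of $G$ equals $v^*Hv-2\theta e^{\mp\eta}\|v\|^2$. So for fixed $\theta$ and large $\eta$ we have $\xi_n<0<\xi_{n+1}$.

Let $\eta_0$ correspond to $\max\{\Lambda(\theta_1),\Lambda(\theta_2)\}$. For $i=1,2$, the matrix $G(\theta_i,\eta)$ is nonsingular when $\eta>\eta_0$. By continuity, $\xi_n(\theta_i,\eta)\le0\le\xi_{n+1}(\theta_i,\eta)$ for all $\eta\ge\eta_0$. For such $\eta$ and $\theta_1<\theta<\theta_2$,

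$$\xi_n(\theta,\eta)<\xi_n(\theta_1,\eta)\le0\le\xi_{n+1}(\theta_2,\eta)<\xi_{n+1}(\theta,\eta).$$

Hence every real eigenvalue of $I+Q(\theta)$ is strictly below $\max\{\Lambda(\theta_1),\Lambda(\theta_2)\}$. This proves the first claim.

For the second claim, suppose some $\theta'\ne\theta_0$ has $\rho(I+Q(\theta'))\le\rho(I+Q(\theta_0))$. Then $\Lambda(\theta')\le\Lambda(\theta_0)$. For $\theta$ strictly between these points and close to $\theta_0$,

$$\rho(I+Q(\theta))\le\Lambda(\theta)<\Lambda(\theta_0)=\rho(I+Q(\theta_0)).$$

This contradicts local minimality. ∎

**Proof of Proposition 2.** Put $S=\sqrt{C^2-1}$, $\delta=S/C$ and $\varepsilon=1/C$, so that $\delta^2+\varepsilon^2=1$. Let

$$M=\begin{pmatrix}C+S&\delta&0\\\delta&C-S&0\\0&0&(1+\delta)/C\end{pmatrix},\qquad
N=\begin{pmatrix}C+S&-\delta&0\\-\delta&C-S&0\\0&0&0\end{pmatrix}.$$

Both matrices are positive semidefinite, since $(C+S)(C-S)=1>\delta^2$, and $H\succ0$. They arise from $A=(M/\mu)^{1/2}$ and $L=N^{1/2}$.

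Set $\sigma=(\theta+\varepsilon^2/\theta)/2$. The leading $2\times2$ block of $\theta X+Y/\theta$ has trace $2C\sigma$ and determinant $\sigma^2+S^2$. So the eigenvalues of $W(\theta)$ are

$$\omega_\pm=1+C\sigma\pm S\sqrt{\sigma^2-1},\qquad\omega_3=1+\frac{C\theta}{1+\delta},$$

and $\omega_+\omega_-=(C+\sigma)^2$. Let $\bar r=C/(C+2)$. We examine three penalties.

- At $\theta=1+\delta$, all three eigenvalues equal $1+C$. The choice $\alpha=1+C$ gives $\zeta_S=0$.
- At $\theta=1-\delta<\varepsilon$, all three lie in $[1,1+C]$. The choice $\alpha=2(1+C)/(2+C)$ gives $\zeta_S\le\bar r$.
- At $\theta=\varepsilon$, every $\alpha$ gives $\zeta_S\ge|\operatorname{Im}\omega_+|/|\omega_+|=(C^2-1)/(C^2+1)>\bar r$.

Now let $\theta\le\varepsilon$ and $r=\zeta_S(\theta,\alpha)\le\bar r$. Each eigenvalue satisfies $\alpha/(1+r)\le|\omega|\le\alpha/(1-r)$. Since $1\le\omega_3\le2$ and $\max|\omega_\pm|\ge C+\sigma$, we obtain

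$$1-\bar r\le\alpha\le4,\qquad\frac{C+\sigma}{2}\le\frac{1+r}{1-r}\le C+1.$$

Thus $\theta$ is bounded away from zero, and $r\ge(C-2)/(C+2)$.

The set $\{(\theta,\alpha):\theta\le\varepsilon,\ \zeta_S\le\bar r\}$ is therefore nonempty and compact, and it avoids the line $\theta=\varepsilon$. A minimizer of $\zeta_S$ on this set is a local minimizer with value in the stated range. ∎

## Appendix 3

We prove Theorem 4. For bounded linear operators $\mathsf B=M$ and $\mathsf A=N$, direct substitution shows that $\mathsf T$ is the operator (10). We first show that the supremum defining $\zeta$ may be restricted to bounded linear members of the classes.

Fix $\theta$, a member $\mathsf B$ of a standard class, and points $z,z'$. Put

$$\Delta=z-z',\qquad x=J_{\mathsf B}z-J_{\mathsf B}z',\qquad v=\theta(\Delta-x).$$

Then $(x,v)$ is a difference of two points in the graph of $\mathsf B$. We claim that the class contains bounded linear operators $M_k$ with $J_{M_k}\Delta\to x$. If $\Delta=0$, take $M_k=mI$, where $m=0$ if strong monotonicity is not imposed. Assume now that $\Delta\ne0$.

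*First kind.* If $x\ne0$, we use the construction of Ryu et al. (2020, Proposition 4). Write $v=c_1x+c_2Kx$, where $K$ rotates a plane containing $x$ and $v$ by a right angle and vanishes on its orthogonal complement. If $v$ is parallel to $x$, take $c_2=0$ and $K=0$.

The defining inequalities of the class, evaluated at $(x,v)$, give $c_1\ge m$. Where the other conditions are imposed, they also give $c_1\ge\beta(c_1^2+c_2^2)$ and $c_1^2+c_2^2\le\ell^2$. Hence $M=c_1I+c_2K$ belongs to the class, and $J_M\Delta=x$.

If $x=0$, then $v\ne0$, so neither cocoercivity nor Lipschitz continuity is imposed. Then $M_k=kI$ works for large $k$.

*Second kind.* Smooth strongly convex functions satisfy the standard inequality $\langle v-mx,\,x-v/\ell\rangle\ge0$, with $1/\infty=0$. Put $j_m=\theta/(\theta+m)$ and $j_\ell=\theta/(\theta+\ell)$. The inequality becomes $\langle j_m\Delta-x,\,x-j_\ell\Delta\rangle\ge0$, that is,

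$$\|x-\bar j\Delta\|\le\tfrac12(j_m-j_\ell)\|\Delta\|,\qquad\bar j=\tfrac12(j_m+j_\ell).$$

So $x=(\bar jI+\kappa U)\Delta$ for a self-adjoint orthogonal operator $U$ and some $0\le\kappa\le(j_m-j_\ell)/2$. The operators $\bar jI+(1-1/k)\kappa U$ have spectrum in $(j_\ell,j_m)$. They are therefore resolvents of Hessians of quadratic functions in the class. This proves the claim.

Apply the claim to $\mathsf B$ at $z,z'$, and to $\mathsf A$ at $2J_{\mathsf B}z-z$ and $2J_{\mathsf B}z'-z'$. Since resolvents are nonexpansive, the resulting linear Douglas–Rachford operators satisfy $\mathsf T_k\Delta\to\mathsf Tz-\mathsf Tz'$. Thus $\zeta$ is the supremum of $\|\tilde T\|$ over a family of bounded monotone linear pairs, and this family does not depend on $(\theta,\alpha)$.

If $\zeta(p_i)\le r_i$ with $r_1\le r_0$, then (11) holds for every pair in the family. Hence it holds for $\zeta$. Taking $r_0=r_1$ shows that the sublevel sets are convex.

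For (15), choose $\alpha_i\in\mathcal I$ with $\zeta(\theta_i,\alpha_i)\le r_i:=F(\theta_i)+\epsilon$. By (5) we have $\alpha_\tau\in\mathcal I$. Apply (11) and let $\epsilon\to0$. Both unimodality statements follow directly from (15). ∎

## Appendix 4

We prove Theorem 5. The matrices $M$ and $N$ commute, so by (14) it suffices to minimize the ratio $\omega_{\max}/\omega_{\min}$ over $\theta$.

An unsampled frequency contributes the eigenvalue $1+\theta/g_j$ of $W$. A sampled frequency contributes

$$\frac{(\theta+\mu)(\theta+g_j)}{\theta(\mu+g_j)}.$$

This expression is monotone in $g_j\in[0,c]$ and equals $1+\theta/\mu$ at $g_j=0$. Define

$$U=1+\frac\theta d,\qquad V=1+\frac\theta h,\qquad\omega_c=\frac{(\theta+\mu)(\theta+c)}{\theta(\mu+c)}.$$

Then $\omega_{\max}=\max\{U,\omega_c\}$ and $\omega_{\min}=\min\{V,\omega_c\}$. Direct comparison shows that $\omega_c\ge U$ if and only if $\theta\le\theta_1$.

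For $\theta\ge\theta_1$, the ratio is $\max\{U/V,\ U/\omega_c\}$. The first term is nondecreasing because $d\le h$. The second is

$$\frac U{\omega_c}=\frac{\mu+c}{d}\cdot\frac{\theta+d}{\theta+\mu}\cdot\frac{\theta}{\theta+c},$$

which is increasing because $d\le\mu$. Hence no $\theta>\theta_1$ improves on $\theta_1$.

For $\theta\le\theta_1$, the ratio is $\omega_c/V$. This is a positive constant times $(\theta+\mu)(\theta+c)/(\theta(\theta+h))$, and its derivative has the sign of

$$(h-\mu-c)\theta^2-2\mu c\,\theta-\mu ch.$$

This polynomial is negative on $(0,\theta_2)$ and positive on $(\theta_2,\infty)$. The global minimum is therefore attained at $\theta^*=\min\{\theta_1,\theta_2\}$. There $\omega_{\max}=\overline\omega$ and $\omega_{\min}=\underline\omega$, and (14) gives the remaining formulas. ∎
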